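# Limits of simultaneous retrieval in diluted sequence processing neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field theory of a symmetrically diluted sequence processing network (Theumann, 2003) follows one pattern at a time. It is extended here to cues built from any finite number of patterns, in order to find how many places of the sequence can be followed at once. The number of neurons tends to infinity before the time does. For uniform random dilution with fixed connectivity $c$, the largest load at which some cue keeps $n$ overlaps is asymptotic to $\max\{\kappa(c),1/(3\pi)\}/n$ for large $n$, where $\kappa$ is explicit and $\kappa(1)\approx0.133$. The corresponding law for linearly stable retrieval is found uniformly in $c$. It becomes $(4/\pi^3)\,c\ln\min(n,1/c)/n$ as $n\to\infty$ and $c\to0$. A pattern-independent block dilution reaches $0.269/n$, about twice the fully connected value, and no random dilution with finitely many blocks exceeds $2/(3n)$.

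## 1 Introduction

A recurrent network trained on a cyclic sequence of random patterns can replay it up to the load $\alpha\approx0.269$. Düring, Coolen and Sherrington obtained this value by a path-integral calculation [1], and Kawamura and Okada analyzed the transients [2]. Theumann extended the theory to symmetric random dilution [3]. His equations for the overlap and the noise coincide with those of the layered feed-forward network [4], whose capacity decreases with the dilution. Later mean-field work has dealt with loops in the wiring [5] and with more general nonreciprocal couplings [6].

The theory of [3] has one condensed pattern at each time. That paper closes by asking how dilution affects mixture states, in which the network follows several places of the sequence together. In the Hopfield model such states were analyzed by Amit, Gutfreund and Sompolinsky [7]. Gayrard has recently constructed a large class of them rigorously, for $O(N/\ln N)$ patterns on $N$ neurons [8]. The closest work at finite load is that of Metz and Theumann [9]. They derived the recursion for several overlaps in a fully connected layered network and solved it numerically for three and four patterns.

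We determine here how far the restriction to one pattern can be relaxed. The upper bounds cover all temperatures and all mixtures, symmetric or not, so they cannot rest on a list of known solutions. When the number $n$ of overlaps is large, dilution turns out to have three different effects.

- If every cue is allowed, the leading-order critical load for uniform dilution no longer depends on $c$ below $c\approx0.72$ (Theorem 1).
- If retrieval must be stable, strong uniform dilution raises the capacity per synapse by a factor of order $\ln n$, and by no more (Theorem 2).
- A suitable block dilution outperforms the fully connected network, but only by a bounded factor (Theorem 3).

Section 2 defines the model. In Sec. 3 we prove the equations for the dynamics and show that, for uniform dilution, they have a Lyapunov function. Uniform dilution is treated in Sec. 4 and block dilution in Sec. 5. Section 6 contains the conclusions.

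## 2 The model

### 2.1 Defining relations

There are $N$ neurons $\sigma_i=\pm1$ and $p$ patterns, with $p/N\to\alpha>0$. The $\xi_i^\mu$, $\mu\in\mathbb Z/p\mathbb Z$, are independent uniform signs. The neurons are divided into a fixed number $K$ of populations, of sizes $N_k$ with $N_k/N\to w_k>0$.

The variables $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are independent of each other and of the patterns, and $c_{ii}=0$. The mean of $c_{ij}$ is $C_{kl}$ when $i$ and $j$ belong to populations $k$ and $l$. The symmetric matrix $C$ has no zero row, and the connectivity is $c=\sum_{kl}w_kw_lC_{kl}$. We call this *block dilution*. The case $K=1$, which is the model of [3], is *uniform dilution*.

The couplings and the parallel dynamics are

$$J_{ij}=\frac{c_{ij}}{cN}\sum_\mu\xi_i^{\mu+1}\xi_j^\mu,\qquad h(t)=J\sigma(t),\qquad \sigma_i(t+1)=\operatorname{sgn}[h_i(t)+L_i(t)].\tag{1}$$

The $L_i(t)$ are independent copies of a variable $L$ with $P(L\le x)=\frac12[1+\tanh(x/T)]$. At $T=0$ we set $L=0$, and $\operatorname{sgn}0=1$.

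### 2.2 The macroscopic observables

Fix distinct integers $\nu_1,\dots,\nu_n$. A *cue* is an initial state in which $\sigma_i(0)$ is a fixed function of $\xi_i^{\nu_1},\dots,\xi_i^{\nu_n}$, of the population of $i$, and of an independent uniform variable attached to $i$. For odd $n$, the *majority cue* is $\sigma_i(0)=\operatorname{sgn}\sum_a\xi_i^{\nu_a}$. The overlaps in population $k$ are

$$m^k_{N,a}(t)=\frac1{N_k}\sum_{i\in k}\xi_i^{\nu_a+t}\sigma_i(t).\tag{2}$$

We denote their limits for $N\to\infty$, at fixed $t$, by $m^k(t)\in\mathbb R^n$. The overlap of the whole network is $m(t)=\sum_kw_km^k(t)$. Place $a$ *survives* if $\liminf_{t\to\infty}|m_a(t)|>0$.

## 3 Dynamic mean-field theory

### 3.1 Equations for the dynamics

Let $\xi$ be uniform on $\{\pm1\}^n$ and $z$ standard Gaussian, with $\xi,z,L$ independent. Put $B_{kl}=w_lC_{kl}/c$ and $\gamma_k=c^{-2}\sum_lw_lC_{kl}(1-C_{kl})$. Given the overlaps and a $K\times K$ noise matrix $R$, define

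$$H_k=\sum_lB_{kl}\,m^l\cdot\xi+s_kz+L,\qquad s_k^2=\alpha[(BRB^\top)_{kk}+\gamma_k].\tag{3}$$

A superscript $+$ denotes the next time step. With $G=\operatorname{diag}(G_k)$, the recursion is

$$m^{k+}=E[\xi\operatorname{sgn}H_k],\qquad G_k=s_k^{-1}E[z\operatorname{sgn}H_k],\qquad R^+=\operatorname{diag}(1/w_k)+GBRB^\top G.\tag{4}$$

It starts from the overlaps of the cue and $R(0)=\operatorname{diag}(1/w_k)$. Bessel's inequality gives $|m^k|\le1$, and we have $0<s_kG_k\le\sqrt{2/\pi}$.

**Proposition 1.** *For every cue and every fixed $t$, the overlaps (2) converge in probability to the solution of (3) and (4).*

These are the equations one expects from [3,4,9]. We prove them so that the later bounds apply to the network itself. Tree expansions and polynomial approximation are borrowed from universality proofs for message passing [10,11]. We also use Latała's bound [12]: for a matrix $X$ with independent centered entries, $E\|X\|$ is at most a universal constant times

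$$\max_i\Big(\sum_jEX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEX_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}EX_{ij}^4\Big)^{1/4}.$$

In particular, the $N\times p$ pattern matrix $\Xi$ has norm $O(\sqrt N)$ in probability.

*Proof.* First replace sgn by polynomials $f$, which may depend on the time and the population, and call the resulting states $x_i(t)$. Make the same replacement in (4). Also put $Q_k(0)=1$ and $Q_k^+=Ef(H_k)^2$, multiply the $l$th term of $\gamma_k$ by $Q_l$, and replace $1/w_k$ in $R^+$ by $Q_k^+/w_k$. We claim that, for every polynomial $\psi$,

$$O_N=\frac1{N_k}\sum_{i\in k}\psi\big((\xi_i^{\nu_a+t+1})_a,\ h_i(t)+L_i(t)\big)\longrightarrow E\psi(\xi,H_k).\tag{5}$$

Limits and orders of magnitude of random quantities are meant in probability.

*Step 1: the layered network.* Give each time its own copy of the patterns and its own mask, with $N^2$ independent entries. Let $M^k$ be the vector of overlaps of population $k$ with the non-condensed patterns, $\mu\notin\{\nu_a+t\}$. We show by induction that the condensed overlaps converge, that $N_k^{-1}\sum_{i\in k}x_i^2\to Q_k$, that all empirical moments of $x$ are bounded, and that

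$$M^k\cdot M^l\to\alpha R_{kl},\qquad \max_\mu|M^k_\mu|\to0.\tag{6}$$

Condition on the layers up to $t$. The units of population $k$ in the next layer are then independent and identically distributed. Their field is $h=\sum_\mu\xi^{\mu+1}\ell_\mu$, where $\ell_\mu=(cN)^{-1}\sum_jc_{ij}\xi_j^\mu x_j$.

Write $\ell=\bar\ell+\delta$, with $\bar\ell$ the mean over the mask. Every $L^r$ norm of $\delta_\mu$ is $O(N^{-1/2})$, uniformly in $\mu$. Hence $|\ell|$ has bounded moments, and so has $h$ by Khintchine's inequality. Moreover $E|\delta|^2\to\alpha\gamma_k$, and

$$\operatorname{Var}|\delta|^2=O\Big(N^{-4}\|\Xi\|^4\sum_jx_j^4\Big)\to0,\qquad \operatorname{Var}(\bar\ell\cdot\delta)=O\Big(N^{-2}\|\Xi\|^2\max_jx_j^2\Big)\to0.$$

So the non-condensed part of $\ell$ has squared norm tending to $s_k^2$ and vanishing entries. The Lindeberg central limit theorem and the law of large numbers give (5), and with it every part of the induction except (6).

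For (6), note that $M^{k+}$ is the mean of $N_k$ independent copies of $V=(\xi^{\mu+1}f(h+L))_\mu$, with $\mu$ non-condensed. The trapezoidal rule gives

$$E[V_\mu\mid\ell]=\ell_\mu E[f'(h+L)\mid\ell]+O(|\ell_\mu|^3),$$

with a constant polynomial in $|\ell|$. Since $E[f'(h+L)\mid\ell]\to G_k$, it follows that $|EV-G_k\sum_lB_{kl}M^l|\to0$.

The covariance of $V$ has trace $pQ_k^++o(N)$. Its norm is bounded, by the Khintchine and Cauchy–Schwarz inequalities. Thus the centered parts of the $M^{k+}$ have inner products tending to $\alpha\delta_{kl}Q_k^+/w_k$, and they are asymptotically orthogonal to the means. All the variances involved are $O(1/N)$. The fourth powers of their entries have expected sum $O(1/N)$. This proves (6) at time $t+1$. Time zero is the same calculation with $EV=0$.

*Step 2: the recurrent network.* Expand $O_N^r$ as a finite combination of sums over labeled forests. A forest has $r$ rooted trees and $e$ edges, and its sum has the prefactor $N^{-e-r}$. Roots have time $t+1$, and time drops by one along each edge.

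Vertices carry neuron labels and edges carry pattern labels. An edge labeled $\mu$, from $i$ to a child $j$, contributes $c_{ij}\xi_i^{\mu+1}\xi_j^\mu$. Vertices contribute functions of the noises and of the patterns with indices in $\mathcal P=\{\nu_a,\nu_a+t+1\}_a$. The layered network has the same expansion, with each variable taken from the copy for its time. All terms have bounded expectation.

Join two edges when they contain a common variable $\xi_i^\mu$, disregarding copies. This divides the edges into classes. Call a class *pinned* if one of its variables has index in $\mathcal P$, and *free* otherwise. In either network, a nonzero expectation requires each variable of a free class to occur at least twice.

Form a multigraph whose nodes are the distinct neuron labels and the free classes. Each distinct variable $\xi_i^\mu$ of a free class links that class to $i$. Each edge of a pinned class links its two neuron labels. There are at most $e$ links and at most $r$ components, and hence at most $e+r$ nodes.

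Pattern labels within a class differ by at most $e$, so only $O(N^v)$ labelings have $v$ nodes. All moments of $O_N$ are therefore bounded, and only $v=e+r$ contributes in the limit. In that case the multigraph has no cycle, and it has one component for each tree.

Lift the pattern indices of each free class to neighboring integers. As there is no cycle, we can define a function $\theta$ on the nodes with $\theta(i)=\theta(\text{class})+\mu$ along the link of $\xi_i^\mu$, and $\theta(i)=\theta(j)+1$ along a pinned edge. This function drops by one along every edge of the forest. Normalized at the roots, it equals the time.

Thus no neuron label occurs at two times. In particular, $c_{ij}$ and $c_{ji}$ do not both occur. Such a labeling has the same expectation in the two networks. The first two moments of $O_N$ therefore have the same limits, and (5) holds for the recurrent network.

*Step 3: the sign function.* We have $\|J\|=O(1)$. Indeed, apart from a bounded diagonal, the mask average of $J$ consists of finitely many blocks of multiples of the undiluted matrix, whose norm is at most $\|\Xi\|^2/N$. For the remainder, condition on the patterns and apply Latała's bound to its two triangular parts. The fourth powers of the undiluted entries have expected sum $O(1)$.

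We show by induction that the polynomials can be chosen to bring the order parameters at time $t$ arbitrarily close to those of (4), and to make $N^{-1}|x(t)-\sigma(t)|^2$ arbitrarily small with probability close to one. If this holds at time $t$, the two fields are close in mean square, since $\|J\|=O(1)$.

By (5), the empirical law of the polynomial field plus noise tends to the law of $H_k$. That law has exponential tails, so it is determined by its moments. Its density is bounded uniformly over close approximations, because $s_k>0$. The signs of the two noisy fields therefore differ on an arbitrarily small fraction of the sites. Finally, polynomials are dense in $L^2$ of this law, so the next $f$ can be taken close to sgn. ∎

### 3.2 The stationary state

From here to the end of Sec. 4 the dilution is uniform. Put $S=m\cdot\xi$, $\gamma=(1-c)/c$ and $g(x)=E\operatorname{sgn}(x+sz+L)$. The recursion becomes

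$$m^+=E[\xi g(S)],\qquad G=Eg'(S),\qquad R^+=1+G^2R,\qquad s^2=\alpha(R+\gamma).\tag{7}$$

For $n=1$ these are Eqs. (23), (24) and (26) of [3] in zero external field. Although the network lacks detailed balance, (7) has a Lyapunov function.

**Proposition 2.** *For every $\alpha>0$, $c\in(0,1]$, $T\ge0$ and every cue, the solution of (7) converges to a fixed point.*

*Proof.* Regard $R$ as a function of $s$, and define

$$\mathcal F(m,s)=\tfrac12|m|^2+U(s)-E|S+sz+L|,\qquad U'(s)=s\sqrt{1-1/R}.$$

The last expectation is convex in $(m,s)$, with gradient $(m^+,sG)$. As in the concave–convex procedure [13], we bound it below by its tangent plane. We also have

$$U'(s^+)^2=\alpha G^2R(1+\gamma/R^+),\qquad (sG)^2=\alpha G^2R(1+\gamma/R),$$

so that $[U'(s^+)-sG](s^+-s)\le0$. Together these facts give

$$\mathcal F^+-\mathcal F\le-\tfrac12|m^+-m|^2+\int_s^{s^+}[U'(r)-U'(s^+)]\,dr.\tag{8}$$

Since $U'$ is strictly increasing, the right side is negative except at a fixed point.

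We have $R^+\le1+2/(\pi\alpha)$, and hence $G$ is bounded below along the trajectory. For $t\ge1$, the points $X_t=(m(t),s(t))$ thus stay in a compact subset of $\{R>1\}$. There $\mathcal F$ is analytic and $U''$ is bounded below by a positive constant. Moreover,

$$\nabla_m\mathcal F=m-m^+,\qquad \partial_s\mathcal F=\frac{s(R-R^+)}{R(\sqrt{1-1/R}+G)}.$$

So $\mathcal F(X_t)-\mathcal F(X_{t+1})$ is at least a positive constant times $|\nabla\mathcal F(X_t)|\,|X_{t+1}-X_t|$.

We conclude as in [14]. Normalize $\mathcal F$ to vanish at an accumulation point. Near that point, the Łojasiewicz inequality gives $|\nabla\mathcal F|\ge\mathrm{const}\,|\mathcal F|^\theta$ for some $\theta<1$. Consequently $|X_{t+1}-X_t|\le\mathrm{const}\,[\mathcal F(X_t)^{1-\theta}-\mathcal F(X_{t+1})^{1-\theta}]$ there. This bound telescopes, so the trajectory remains near the point and converges to it. ∎

A fixed point, or *stationary state*, has $G<1$ and

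$$\alpha=\frac{s^2}{(1-G^2)^{-1}+\gamma}.\tag{9}$$

We call it *stable* if the Jacobian of $(m,R)\mapsto(m^+,R^+)$ has no eigenvalue of modulus above one.

The upper left block of the Jacobian is $A=E[\xi\xi^\top g'(S)]$. By the heat equation, its off-diagonal blocks are $\frac\alpha2\nabla_mG$ and $2GR(\nabla_mG)^\top$. Rescaling $R$ therefore makes the Jacobian symmetric. It follows that

$$I-A\ \text{ is positive semidefinite at every stable state.}\tag{10}$$

## 4 Uniform dilution

### 4.1 The critical loads

Let $\phi_u$ be the centered Gaussian density of variance $u^2$, and let $q=q(u)=e^{-\pi^2u^2/2}$. Poisson summation and Jacobi's triple product give

$$P_u(x):=\sum_{j\in\mathbb Z}2\phi_u(x+2j)=\sum_{j\in\mathbb Z}q^{j^2}e^{i\pi jx}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\pi x+q^{4j-2}).$$

The minimum of $P_u$ is thus $\vartheta(u):=P_u(1)$. It increases with $u$ and satisfies $q\le1-\vartheta\le2q$. Define

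$$\rho(u)=\frac1{1-\vartheta(u)^2},\qquad u_n=\frac{\sqrt{2\ln n}}{\pi},\qquad \kappa_n(c)=\frac2\pi\max_{0<u\le u_n}\frac{u^2}{\rho(u)+\gamma}.\tag{11}$$

Let $\kappa(c)$ be the same expression without the restriction $u\le u_n$. For fixed $c$ and large $n$, $\kappa_n(c)=\kappa(c)$. Numerical evaluation gives $\kappa(1)\approx0.133$, and $\kappa(c)=1/(3\pi)$ at $c\approx0.72$.

**Theorem 1.** *Fix $c\in(0,1]$ and $\epsilon>0$, and put $\hat\kappa=\max\{\kappa(c),1/(3\pi)\}$. The following hold for all large $n$.*

*(a) If $\alpha\ge(1+\epsilon)\hat\kappa/n$, fewer than $n$ places survive, for every cue of any finite size and every $T\ge0$.*

*(b) If $\alpha\le(1-\epsilon)\hat\kappa/n$, $T=0$ and $n$ is odd, all $n$ places of the majority cue survive.*

**Theorem 2.** *Let $\alpha_n(c)$ be the supremum of the loads at which, for some $T\ge0$, there is a stable state with at least $n$ nonzero overlaps. Then*

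$$\lim_{n\to\infty}\ \sup_{0<c\le1}\left|\frac{n\,\alpha_n(c)}{\kappa_n(c)}-1\right|=0.$$

*In particular, as $n\to\infty$ and $c\to0$ at any relative rate,*

$$\frac{\alpha_n(c)}{c}\sim\frac4{\pi^3}\,\frac{\ln\min(n,1/c)}{n}.\tag{12}$$

To deduce (12), put $y=1/q\le n$ in (11). Then $u^2=(2/\pi^2)\ln y$ and $y/4\le\rho\le y$. The maximum is attained, to leading order, at $y=\min\{n,1/(c\ln(1/c))\}$.

### 4.2 Single-site estimates

Consider a stationary state. After dropping zero components and changing signs, we may suppose that it has $n$ overlaps, all positive. These operations preserve (10).

Fix $0<\epsilon<1/10$. Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\epsilon$. The terms $o(1)$, for $n\to\infty$, are uniform in $\alpha,c,T$ and the state. Write

$$\Delta=1-G,\qquad \tau=s+T,\qquad \lambda=\min(1,|m|/\tau),\qquad \bar m=\frac1nE\Big|\sum_a\xi_a\Big|\sim\sqrt{\frac2{\pi n}}.$$

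Summing the first equation of (7) over the components gives

$$\sum_am_a\le n\bar m.\tag{13}$$

The characteristic function of $sz+L$ is $\chi(\omega)=e^{-s^2\omega^2/2}(\pi T\omega/2)/\sinh(\pi T\omega/2)$. It satisfies $0<\chi(\omega)\lesssim e^{-\tau|\omega|}$. Since $g'(x)=\pi^{-1}\int\chi(\omega)e^{i\omega x}d\omega$, we have $|g^{(r)}|\lesssim\tau^{-r}$ for $1\le r\le7$.

With $Y_a=S-m_a\xi_a$, the equations for $m_a$ and $G$ read

$$1=\frac1{2m_a}\int_{-m_a}^{m_a}Eg'(Y_a+x)\,dx,\qquad G=\tfrac12E[g'(Y_a+m_a)+g'(Y_a-m_a)].\tag{14}$$

The first implies $s^2\le2/\pi$. Taylor expansion of the difference gives, with $\Lambda=-Eg'''(S)$,

$$\Delta\lesssim m_a^2\tau^{-3},\qquad \Delta=\tfrac13m_a^2\Lambda+O(m_a^4\tau^{-5}).\tag{15}$$

The next lemma controls $G$ when the noise is too weak for this expansion to be useful.

**Lemma.** *Suppose that $s^2\gtrsim1/n$ and $\min_am_a\ge n^{-2}\max_am_a$. For large $n$ there are numbers $d\le(1+\epsilon)\bar m$ and $n_0\gtrsim n/\ln n$, with $d\sqrt{n_0}\le2|m|$, and indices $a\ne b$, such that*

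$$G\ge\vartheta(u)-O(u^2n^{-1/2}\ln n),\tag{16}$$

$$\Delta\lesssim\frac1{n_0\tau}+\mathcal E,\qquad \Delta-\tfrac13|A_{ab}|\lesssim\frac{\lambda^4}{n_0^2\tau}+\mathcal E.\tag{17}$$

*Here $u=s/d$ and $\mathcal E=\sqrt{\ln n}\,\min\{q((1-2\epsilon)u),\,e^{-\tau/d}\}$.*

*Proof.* By (13), at least $\epsilon n/2$ components are at most $(1+\epsilon)\bar m$. They occupy $O(\ln n)$ dyadic intervals. Hence some set $\mathcal B$ of $n_0\gtrsim n/\ln n$ indices has $d/2\le m_a\le d$, with $d\le(1+\epsilon)\bar m$. Note that $u\gtrsim1$.

Put $Z(\omega)=\sum_{a\in\mathcal B}\sin^2m_a\omega$. The product of $|\cos m_a\omega|$ over $\mathcal B$, with up to two factors omitted, is $\lesssim e^{-Z/2}$. We use Hölder's inequality as in Fourier proofs of Littlewood–Offord bounds (cf. [15]). On every interval $\mathcal I$ of length $1/d$, it gives

$$\int_{\mathcal I}e^{-Z/4}d\omega\le\prod_{a\in\mathcal B}\Big(\int_{\mathcal I}e^{-n_0\sin^2(m_a\omega)/4}d\omega\Big)^{1/n_0}\lesssim\frac1{d\sqrt{n_0}}\lesssim u\sqrt{\ln n}.\tag{18}$$

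To prove (16), take $a\in\mathcal B$. Put $u_a=s/m_a\in[u,2u]$, $P=P_{u_a}$ and $f(x)=\operatorname{erf}(x/(u_a\sqrt2))$, and define

$$F_a(x)=P(x)[1-f(x)]-f'(x)-2\sum_{j\ge1}f'(x+2j).$$

This function is odd, because it also equals $-P(x)f(x)+\sum_{j\ge1}[f'(x-2j)-f'(x+2j)]$. It satisfies

$$F_a(y+1)-F_a(y-1)=f'(y+1)+f'(y-1)-P(y+1)[f(y+1)-f(y-1)].$$

Set $y=(Y_a+L)/m_a$ and average. Using (14) and $P\ge\vartheta(u_a)\ge\vartheta(u)$, we obtain

$$G-\vartheta(u)\ge m_a^{-1}E\big[\xi_aF_a((S+L)/m_a)\big].\tag{19}$$

Since $u\gtrsim1$, the functions $P,P',P''$ are $O(1)$. Integrating the defining formula over $x\ge0$ then gives $\|F_a\|_1+\|F_a''\|_1\lesssim u$. By Fourier inversion, the right side of (19) has modulus

$$\lesssim u\int\frac{|\sin m_a\omega|\,e^{-Z/2}}{1+d^2\omega^2}\,d\omega.$$

The average of the numerator over $a\in\mathcal B$ is at most $\sqrt{Z/n_0}\,e^{-Z/2}\lesssim n_0^{-1/2}e^{-Z/4}$. Now (18) gives (16).

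To prove (17), take distinct $a,b\in\mathcal B$ with $m_a\le m_b$. Put $\chi_{ab}=\chi\prod_{j\ne a,b}\cos m_j\omega$ and

$$D_2=\Big(\frac{\sin m_a\omega}{m_a\omega}-\cos m_a\omega\Big)\cos m_b\omega,\qquad D_4=D_2-\frac{m_a}{3m_b}\sin m_a\omega\,\sin m_b\omega.$$

Equation (14) and the definition of $A$ give

$$\Delta=\frac1\pi\int\chi_{ab}D_2\,d\omega,\qquad \Delta+\frac{m_a}{3m_b}A_{ab}=\frac1\pi\int\chi_{ab}D_4\,d\omega.$$

The quadratic terms cancel in $D_4$, so $|D_r|\lesssim\min(1,|d\omega|^r)$ for $r=2,4$.

For $|\omega|\le\omega_1:=(1-\epsilon)\pi/d$ we have $Z\gtrsim n_0d^2\omega^2$. This range contributes

$$\lesssim\frac{d^r}{\max(\tau,d\sqrt{n_0})^{r+1}}\lesssim\frac{\lambda^r}{n_0^{r/2}\tau}.$$

By (18), the remaining range contributes $\lesssim u\sqrt{\ln n}\sum_{j\ge0}\chi(\omega_1+j/d)$. The sum is $\lesssim\min\{q((1-\epsilon)u),e^{-2\tau/d}\}$. As $u\le\tau/d$, this contribution is $\lesssim\mathcal E$. ∎

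### 4.3 Upper bounds

*Proof of Theorem 1(a).* By Proposition 2, the surviving places are the nonzero components of a stationary state. It suffices to prove $n\alpha\le\hat\kappa+o(1)$ for a state with exactly $n$ such components.

We may assume that $n\alpha\ge1/(3\pi)$. Equation (9) gives $s^2\ge\alpha$ and $\alpha\le2s^2\Delta$. Hence

$$s^2\gtrsim1/n,\qquad \Delta\gtrsim1/(ns^2)\gtrsim1/n.\tag{20}$$

By (15), $m_a^2\gtrsim n^{-3/2}$ for every $a$, so the lemma applies.

*Weak noise, $s<n^{-1/20}$.* By (20), $1/(n_0\tau)\lesssim\Delta s\ln n=o(\Delta)$. The first bound in (17) then forces $\mathcal E\gtrsim1/n$, so that $u^2\lesssim\ln n$. Since $s=ud$, (20) gives $\Delta\gtrsim1/\ln n$.

Now (16) yields $\Delta\le(1+o(1))(1-\vartheta(u))$, and therefore $(1-G^2)^{-1}\ge(1-o(1))\rho(u)$. Substitution in (9) gives $n\alpha\le(1+\epsilon)^2\kappa(c)+o(1)$.

*Strong noise, $s\ge n^{-1/20}$.* By (13), the set $\mathcal S=\{a:m_a\le\bar m/\epsilon\}$ has at least $(1-\epsilon)n$ elements. Put $v=\sum_{\mathcal S}m_a^2$ and $\Sigma^2=s^2+v\le2$, and note that $\sum_{\mathcal S}m_a^4\lesssim1/n$.

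Replace the signs $\xi_a$, $a\in\mathcal S$, by standard Gaussians one at a time. Three moments match, so $Eg^{(r)}(S)$ changes by $O(n^{-1}s^{-r-4})=o(1)$ for $r=1,3$. With $Y=L+\sum_{a\notin\mathcal S}m_a\xi_a$, we obtain

$$G=2E\phi_\Sigma(Y)+o(1),\qquad \Lambda=-2E\phi_\Sigma''(Y)+o(1).\tag{21}$$

By (15), $G=1-o(1)$, and so $\Sigma^2\le2/\pi+o(1)$. Since $-\phi_\Sigma''\le\phi_\Sigma/\Sigma^2$, we also have $\Lambda\le(1+o(1))/\Sigma^2$. Summing the expansion in (15) over $\mathcal S$ gives

$$(1-\epsilon)n\alpha\le2s^2|\mathcal S|\Delta\le\frac{2s^2v}{3(s^2+v)}+o(1)\le\frac{\Sigma^2}6+o(1)\le\frac1{3\pi}+o(1).$$

As $\epsilon$ is arbitrary, the two cases prove the bound. ∎

*Proof of the upper bound in Theorem 2.* Since $\rho$ increases, rescaling $u$ in (11) shows that $\kappa_n/\ln n$ is nonincreasing in $n$. Then so is $\kappa_n/n$, for $n\ge3$. It is therefore enough to treat a stable state with exactly $n$ nonzero overlaps and $\alpha\ge\kappa_n(c)/n$. Taking $u=1/2$ in (11) shows that $\kappa_n(c)\gtrsim c$. Hence $s^2\ge\alpha/c\gtrsim1/n$.

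We first show that stability keeps $G$ away from one. The matrix $I-A$ is positive semidefinite, with diagonal entries $\Delta$. Hence $|A_{ab}|\le\Delta$ for $a\ne b$, and

$$n\Delta|m|^2\ge m^\top(I-A)m=E[S\,W(S)],\qquad W(x)=g(x)-xg'(x).$$

The noise has a symmetric log-concave density, so $g$ is concave for $x\ge0$. Thus $W$ is odd and increasing. Also $-g'''(0)=\pi^{-1}\int\omega^2\chi\,d\omega\gtrsim\tau^{-3}$ and $|g^{(4)}|\lesssim\tau^{-4}$. It follows that $W(x)\gtrsim\min(1,x/\tau)^3$ for $x\ge0$.

The Paley–Zygmund inequality gives $P(|S|\ge|m|/2)\ge3/16$, so $E[SW(S)]\gtrsim|m|\lambda^3$. On the other hand, $|m|^2=E[Sg(S)]\lesssim|m|\lambda$. Consequently

$$\Delta\gtrsim\lambda^2/n.\tag{22}$$

By (15) and (22), $m_a^2\gtrsim\tau^3\lambda^2/n\gtrsim n^{-5/2}|m|^2$, so the lemma applies. In the second bound of (17), the left side is at least $2\Delta/3$. The first term on the right is $O(\lambda^4n^{-3/2}\ln^2n)=o(\Delta)$. We conclude that $\Delta\lesssim\mathcal E$.

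Suppose that $\lambda<1$. Then $\tau/d>\sqrt{n_0}/2$ and $\lambda\ge d/\tau$. This would give $(d/\tau)^2/n\lesssim\sqrt{\ln n}\,e^{-\tau/d}$, which is impossible for large $n$. Therefore $\lambda=1$, and

$$1/n\lesssim\Delta\lesssim\sqrt{\ln n}\ q((1-2\epsilon)u).\tag{23}$$

In particular, $\tilde u:=(1-3\epsilon)u\le u_n$ for large $n$.

We claim that $\Delta\le(1+o(1))(1-\vartheta(\tilde u))$. If $\Delta>n^{-1/4}$, this follows from (16), because $u^2\lesssim\ln n$. If $\Delta\le n^{-1/4}$, put $\theta=(1-3\epsilon)^2/(1-2\epsilon)^2<1$. Then (23) gives

$$1-\vartheta(\tilde u)\ge q(\tilde u)\gtrsim(\Delta/\sqrt{\ln n})^\theta\gg\Delta.$$

This proves the claim. Equation (9) now yields

$$n\alpha\le(1+o(1))\frac{nd^2u^2}{\rho(\tilde u)+\gamma}\le(1+o(1))\frac{(1+\epsilon)^2}{(1-3\epsilon)^2}\,\kappa_n(c).$$

Letting $\epsilon\to0$ completes the proof. ∎

### 4.4 States that attain the bounds

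Let $T=0$ and let $n$ be odd. The plane on which all overlaps are equal is invariant under (7). In this subsection, $m>0$ denotes their common value, $u=s/m$, and $S_j$ is a sum of $j$ independent signs. Then

$$m^+=M(u):=P(|S_{n-1}+uz|\le1),\qquad G=\frac2mE\phi_u(S_n).\tag{24}$$

On overlap perturbations with zero sum, the Jacobian is multiplication by

$$G_\perp=A_{11}-A_{12}=\frac2mE\phi_u(S_{n-2}).$$

We have $\bar m=P(S_{n-1}=0)$. The sums $S_n$ and $S_{n-2}$ take odd values, each with probability at most $\bar m$. Also, ratios of binomial coefficients give $1-2j^2/n\le P(S_{n-1}=2j)/\bar m\le1$. Given $z$, the event in (24) fixes $S_{n-1}=2j$, where $j$ is the integer nearest to $-uz/2$, so that $|j|\le u|z|$. Hence $M$ is decreasing, and

$$\bar m(1-2u^2/n)\le M(u)\le\bar m,\qquad 0<G,\,G_\perp\le\frac{\bar m}{m}\,\vartheta(u).\tag{25}$$

*Proof of the lower bound in Theorem 2.* Let $u_*$ attain the maximum in (11), and let $\alpha\le(1-\epsilon)^3\kappa_n(c)/n$. Define

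$$u_0=(1-\epsilon)u_*,\qquad \eta=\frac{3u_0^2}n,\qquad G_0=\frac{\vartheta(u_0)}{1-\eta},\qquad R_0=\frac{1+\epsilon/2}{1-G_0^2}.$$

Since $u_*\le u_n$, we have $1-\vartheta(u_0)\ge n^{-(1-\epsilon)^2}\gg\eta$. Thus $G_0<1$ and $R_0\le(1+\epsilon/2+o(1))\rho(u_*)$.

On the rectangle $(1-\eta)\bar m\le m\le2\bar m$, $1\le R\le R_0$, we then have

$$u^2=\frac{\alpha(R+\gamma)}{m^2}\le(1+\epsilon/2+o(1))(1-\epsilon)^3u_*^2\le u_0^2.$$

By (25), $G$ and $G_\perp$ are at most $G_0$ there, and the rectangle is mapped into its interior. By (8), a minimum of $\mathcal F$ on the rectangle is a fixed point. It therefore lies in the interior.

A fixed point in the plane is determined by $u$, through $m=M(u)$ and $s=um$. By (9), $u$ is a zero of the analytic function $s^2(1-G^2)-\alpha[1+\gamma(1-G^2)]$. This function tends to $-\alpha/c$ as $u\to0$, so its zeros are isolated.

The minimum of $\mathcal F$ is thus strict, and it attracts a neighborhood in the plane. Hence the two eigenvalues within the plane have modulus at most one. All the others equal $G_\perp<1$, so the state is stable. For even $n$, use the state with $n+1$ overlaps. ∎

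*Proof of Theorem 1(b).* The majority cue starts at $(m,R)=(\bar m,1)$, which lies in the rectangle just constructed. This settles the case $\hat\kappa=\kappa(c)$, with overlaps at least $(1-\eta)\bar m$ at all times.

For the other case, each $u>0$ gives a solution $m=M(u)$, $s=um$ of the overlap equation. If $G<1$, it is stationary at the load (9). Take $u=\sqrt n$. Since $nM(u)=E[S_n\operatorname{sgn}(S_n+uz)]$, the central limit theorem gives $s^2=nm^2\to1/\pi$.

Equations (15) and (21), with $Y=0$, give $\Lambda\to\pi/2$ and $n\Delta\to1/6$. For fixed $c$, the load (9) is therefore $(1+o(1))/(3\pi n)$. As $u$ decreases, this load varies continuously and tends to zero, either as $u\to0$ or when $G$ first reaches one. So every smaller load also has a stationary state $(m_*,R_*)$ in the plane, with $0<m_*\le\bar m$.

Finally, $R^+=1+(sG)^2R/[\alpha(R+\gamma)]$, and $sG=2E\phi_1(S_n/u)$ increases with $u$. Since $M$ decreases, the set $\{m\ge m_*,\ R\le R_*\}$ is invariant. It contains the majority cue. ∎

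## 5 Block dilution

By Theorem 1, uniform dilution never improves on the fully connected value $\kappa(1)/n\approx0.133/n$ to leading order. Block dilution does. Let

$$\alpha_*=\max_{x>0}\left[\frac{\operatorname{erf}(x/\sqrt2)^2}{x^2}-\frac2\pi e^{-x^2}\right]\approx0.269$$

be the single-pattern capacity of [1,4]. The maximum is attained at $x_*\approx1.39$.

**Theorem 3.** *(a) If $n\alpha\le\alpha_*$, there are a block dilution of connectivity $1/n$ and a cue for which $n$ places survive at $T=0$.*

*(b) If $n\alpha>2/3$, then for every block dilution, every $T\ge0$, every cue, every set $\mathcal A$ of $n$ of its places and every $t\ge1$,*

$$\min_{a\in\mathcal A}m_a(t)^2\le\frac{\alpha+2/\pi}{(n\alpha-2/3)\,t}.$$

*In particular, at most $2/(3\alpha)$ places survive.*

*Proof.* (a) Take $n$ equal populations with $C_{kl}=\delta_{kl}$, and start population $k$ on the pattern $\nu_k$. By (4), the ratio $x=m_k^k/s_k$ obeys

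$$x^+=\frac{\operatorname{erf}(x/\sqrt2)}{\sqrt{n\alpha+(2/\pi)e^{-x^2}}}.$$

This map is increasing, and its value at $x_*$ is at least $x_*$. Since $x(0)=(n\alpha)^{-1/2}\ge x_*$, the ratio stays at least $x_*$. Each overlap of the whole network is therefore at least $\operatorname{erf}(x_*/\sqrt2)/n$.

(b) Fix a place $a$ and put $v_k=|m_a^k|$. If $v=0$ at some time, it remains zero. We may therefore assume that $v\ne0$ up to time $t$, for every $a\in\mathcal A$. Define

$$y_a=\max_{r\ge0,\ r\ne0}\frac{(r\cdot v)^2}{\alpha\,r^\top Rr},\qquad Q_a=\sum_kw_k(v_k^+)^2,\tag{26}$$

where $r$ ranges over vectors in $\mathbb R^K$ with nonnegative entries. Thus $y_a$ is the best squared signal-to-noise ratio that a nonnegative readout could have for place $a$. Bessel's inequality gives $\sum_aQ_a\le1$.

Let $b_k=|\sum_lB_{kl}m_a^l|\le(Bv)_k$. Taking row $k$ of $B$ for $r$ in (26) shows that $b_k^2\le y_as_k^2$.

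Let $Y$ be the sum of $L$ and the other signal terms in $H_k$, and put $\varphi(b)=E\operatorname{sgn}(b+Y+s_kz)$. The variable $Y$ is symmetric, so $v_k^+=\varphi(b_k)$ and $G_k=\varphi'(b_k)$. Moreover,

$$\varphi'(b)=2\phi_{s_k}(b)\,E\big[e^{-Y^2/2s_k^2}\cosh(bY/s_k^2)\big],$$

and the expectation is nondecreasing for $b\ge0$. Therefore

$$v_k^+\le G_kb_k\int_0^1e^{(1-x^2)y_a/2}dx=G_kb_k\sum_{j\ge0}\frac{y_a^j}{(2j+1)!!}.$$

Since $(2j+1)!!\ge3^j$, we get $G_k(Bv)_k\ge\max(0,1-y_a/3)\,v_k^+$.

Now take any $r\ge0$ and use the recursion for $R$. Apply Cauchy–Schwarz to its diagonal term, and apply (26) with the vector $B^\top Gr\ge0$ to the other term. This gives

$$\alpha\,r^\top R^+r\ge\frac{\alpha(r\cdot v^+)^2}{Q_a}+\frac{(r^\top GBv)^2}{y_a}\ge(r\cdot v^+)^2\Big[\frac\alpha{Q_a}+\frac1{y_a}-\frac23\Big].$$

Hence

$$\frac1{y_a^+}\ge\frac1{y_a}+\frac\alpha{Q_a}-\frac23.$$

As $\sum_{\mathcal A}1/Q_a\ge n^2$, the sum $\sum_{\mathcal A}1/y_a$ grows by at least $n(n\alpha-2/3)$ at each step. So some $a\in\mathcal A$ has $y_a(t)\le1/[(n\alpha-2/3)t]$.

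Finally, (3) and (4) give $\alpha w^\top R^+w\le\alpha+(\sum_kw_kG_ks_k)^2\le\alpha+2/\pi$. Taking $r=w$ in (26) yields $m_a(t)^2\le(\alpha+2/\pi)y_a(t)$. ∎

## 6 Summary and conclusions

The single-pattern theory of [3] extends to any finite number of condensed patterns, but only of order $1/\alpha$ of them can persist. For uniform dilution with fixed $c$, the largest possible number is asymptotic to $\max\{\kappa(c),1/(3\pi)\}/\alpha$ as $\alpha\to0$. The Lyapunov function makes this a statement about every cue, since it excludes cycles and chaos in the order parameters.

The two constants have different origins. The value $1/(3\pi)$ belongs to mixtures whose signal is effectively Gaussian. Below $c\approx0.72$ they set the critical load, but Theorem 2 shows that they are then unstable. The value $\kappa(c)$ belongs to mixtures whose signal lies on a lattice with a gap at zero. Stability requires that the noise not wash out this gap, and that condition produces the logarithm in (12).

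For simultaneous retrieval, removing synapses without any knowledge of the patterns can raise the capacity. Separate blocks reach about twice the critical load of the fully connected network for large $n$. The price is an overlap of order $1/n$ with each pattern, compared with $n^{-1/2}$ in the stable states of Sec. 4.4.

Two questions remain open. Theorem 3 places the optimal constant for block dilution between $0.269$ and $2/3$, and we have not determined it. Also, all the results take $N\to\infty$ first, so they do not cover times that grow with $N$.
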